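# The hybrid maximum principle for spatially heterogeneous dynamics with transverse crossings is a consequence of the Fritz John multiplier rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen, Bouali and Bourdin obtained a hybrid maximum principle for control systems whose dynamics depends on the region occupied by the state. They deduced it from a Pontryagin maximum principle for a new kind of local solution. We give a short direct proof of their theorem under the same hypotheses: $\mathrm C^1$ data, an arbitrary control set, bounded measurable controls, a submersive endpoint constraint with closed convex target, and an optimal trajectory that crosses $\mathrm C^1$ interfaces transversally, finitely many times. Following an idea of Dubovitskii and Milyutin, we insert short arcs with constant control into the optimal trajectory, and we compress the rest of it uniformly in time. These variations preserve the transverse conditions and lead to smooth problems in finite dimension. The Fritz John rule and compactness then bound the Hamiltonian by its mean value along the optimal trajectory, which gives both the maximization and the constancy conditions. No maximum principle is used as an input.

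**Key words.** Optimal control, heterogeneous dynamics, hybrid maximum principle, multiplier rule.

**MSC codes.** 34A38, 49K15.

## 1. Introduction

### 1.1. General context

The *Pontryagin Maximum Principle* (PMP) [13] gives first-order necessary conditions for optimal control problems governed by smooth differential equations. Its extensions to systems that switch between several dynamics are called *Hybrid Maximum Principles* (HMP). Their costate may jump at the switching times. When these times are decision variables, Dmitruk and Kaganovich [6] showed that the HMP follows from the PMP by an augmentation of the state.

For *spatially heterogeneous* dynamics, it is the position of the state that selects the dynamics. A perturbation of the control may then change the list of regions visited, and this is the main obstacle. Statements of the HMP for this setting appear in [1, 10]. Bayen, Bouali and Bourdin [3] showed by counterexamples that the arguments offered there do not apply as they stand: needle-like perturbations can destroy a crossing, and the augmented solution need not be $\mathrm L^1$-locally optimal. The reduction to a problem with free switching times does work under a stronger transverse condition [4].

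We know of two proofs without that stronger condition. The one in [2] perturbs auxiliary controls and follows the crossing times by repeated use of the implicit function theorem. The simpler one, in [3], has four parts:

- a PMP for perturbations supported in a measurable set, for which the reader is referred to spike variations and Ekeland's principle;
- its extension, by a limit, to so-called $\mathrm L^1_\square$-local solutions;
- an augmentation, with a proof that the augmented solution is of this kind;
- the inverse transformation, with a separate theorem for the constancy of the Hamiltonian.

### 1.2. The change of time of Dubovitskii and Milyutin

A needle-like perturbation *overwrites* the control on a short interval. One can instead *insert* a short interval carrying a constant control value, and postpone the remainder of the control. This is the effect of the $v$-change of time of Dubovitskii and Milyutin [9]. As Dmitruk and Osmolovskii point out in [7, Remark 4], the final state then depends smoothly on the inserted length, even when the control is only measurable. The technique is applied to state and mixed constraints in [5, 8].

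The scheme of writing a multiplier rule for each finite family of variations, and then extracting a common multiplier by compactness, is also due to Dubovitskii and Milyutin. See [7] for its history, and [7, 11] for elementary proofs of the classical PMP based on finite-dimensional multiplier rules.

### 1.3. Framework and contributions of the present work

We prove [3, Theorem 3.1], restated below as Theorem 3.1, with unchanged hypotheses and conclusions. In particular the optimal trajectory has finitely many crossing times, all transverse. Neither the statement nor the technique of Section 1.2 is new. The contribution is the proof obtained by bringing them together, which rests on two observations.

First, an insertion delays the nominal control together with the state. Once each interface is required to be met at the delayed crossing time, every crossing is made with the same control values as before, and so it stays transverse. The crossing times are then explicit affine functions of the inserted lengths. The use of interface equations as constraints, and the monotonicity argument near a crossing, are taken from [3].

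Second, if the inserted time is recovered by one uniform compression, the first-order condition reads

$$H(x^*(t),\omega,p(t))\le\frac1T\int_0^T H(x^*(s),u^*(s),p(s))\,ds \tag{1.1}$$

for every noncrossing time $t\in(0,T)$ and every $\omega$ in the control set. An integrable function that is at most its mean value is constant almost everywhere. So (1.1) contains the maximization condition and the constancy of the Hamiltonian, including across the interfaces.

None of the four parts listed in Section 1.1 is needed. We use only the smooth dependence of solutions of differential equations on their data, and a finite-dimensional multiplier rule whose proof is included.

### 1.4. Organization of the paper

Section 2 recalls these two tools. Section 3 presents the hybrid problem, its reduction to finite dimension (Proposition 3.1), the HMP (Theorem 3.1) and an example. Appendices A and B contain the proofs of Proposition 3.1 and Theorem 3.1.

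## 2. Preliminaries and the Fritz John multiplier rule

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The transposed Jacobian matrix of a map $G$ is $\nabla G$, and the Jacobian matrix of a dynamics $f$ with respect to the state is $\partial_xf$. The normal cone to a closed convex set $C$ at $\zeta\in C$ is

$$\mathrm N_C[\zeta]:=\{\eta\mid\langle\eta,\zeta'-\zeta\rangle\le0\text{ for all }\zeta'\in C\}.$$

Let $\mathbb T=\{0=\tau_0<\dots<\tau_N=T\}$ be a partition. The space $\mathrm{PAC}_{\mathbb T}([0,T],\mathbb R^n)$ consists of the functions that are continuous at $0$ and $T$ and agree on each $(\tau_{k-1},\tau_k)$ with an absolutely continuous function on $[\tau_{k-1},\tau_k]$. Superscripts $\pm$ denote one-sided limits.

### 2.1. Dependence on the data

The following textbook result can be found in [14, Chapter 2], with $\lambda$ regarded as an additional constant control.

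**Lemma 2.1.** *Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be of class $\mathrm C^1$, let $v\in\mathrm L^\infty([s_0,s_1],\mathbb R^m)$ and $\bar\lambda\in\mathbb R$, and let $\bar y$ solve $\dot y=\bar\lambda f(y,v)$ on $[s_0,s_1]$. For $(y_0,\lambda)$ near $(\bar y(s_0),\bar\lambda)$, the problem*

$$\dot y=\lambda f(y,v),\qquad y(s_0)=y_0,$$

*has a unique solution on $[s_0,s_1]$. The map $(y_0,\lambda)\mapsto y$ is of class $\mathrm C^1$ for the uniform norm. Its derivative at $(\bar y(s_0),\bar\lambda)$ in the direction $(w_0,\rho)$ is the solution of*

$$\dot w=\bar\lambda\,\partial_xf(\bar y,v)\,w+\rho f(\bar y,v),\qquad w(s_0)=w_0.$$

### 2.2. The multiplier rule

This rule is also classical. We recall the penalization proof of McShane [12].

**Lemma 2.2 (Fritz John rule).** *Let $D\subset\mathbb R^d$ and $C\subset\mathbb R^e$ be closed convex sets. Let $z^*$ be a local minimizer of $J$ on $\{z\in D\mid G(z)\in C\}$, where $J$ and $G$ are of class $\mathrm C^1$ near $z^*$. Then there is a pair $(p^0,\eta)\in\mathbb R_+\times\mathrm N_C[G(z^*)]$ of norm one such that*

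$$\langle p^0\nabla J(z^*)+\nabla G(z^*)\eta,\;z-z^*\rangle\ge0\qquad\text{for all }z\in D.$$

*Proof.* Let $B$ be a small closed ball centered at $z^*$, and let $\pi$ be the projection onto $C$. For $j\ge1$, let $z_j$ minimize

$$J(z)+\|z-z^*\|^2+\tfrac j2\|G(z)-\pi(G(z))\|^2$$

on $D\cap B$. The minimum is at most $J(z^*)$. Any cluster point $\bar z$ of $(z_j)$ therefore satisfies $G(\bar z)\in C$ and $J(\bar z)+\|\bar z-z^*\|^2\le J(z^*)$, which forces $\bar z=z^*$. Thus $z_j\to z^*$. Once $z_j$ is interior to $B$, its minimality gives

$$\langle\nabla J(z_j)+2(z_j-z^*)+\nabla G(z_j)\eta_j,\;z-z_j\rangle\ge0\qquad\text{for all }z\in D,$$

where $\eta_j:=j\,(G(z_j)-\pi(G(z_j)))\in\mathrm N_C[\pi(G(z_j))]$. Divide by $\|(1,\eta_j)\|$ and pass to the limit along a subsequence on which $(1,\eta_j)/\|(1,\eta_j)\|$ converges. ∎

## 3. Derivation of the HMP for spatially heterogeneous dynamics

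Let $(X_j)_{j\in\mathcal J}$ be disjoint nonempty open sets, the *regions*, whose closures cover $\mathbb R^n$. To each region is attached a $\mathrm C^1$ map $h_j:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, and we set $h(x,\omega):=h_j(x,\omega)$ for $x\in X_j$. For fixed $T>0$, consider the problem

$$
\text{(HP)}\qquad
\begin{array}{ll}
\text{minimize}&\phi(x(0),x(T)),\\
\text{subject to}&(x,u)\in\mathrm{AC}([0,T],\mathbb R^n)\times\mathrm L^\infty([0,T],\mathbb R^m),\\
&\dot x(t)=h(x(t),u(t))\quad\text{a.e. }t\in[0,T],\\
&g(x(0),x(T))\in\mathrm S,\\
&u(t)\in\mathrm U\quad\text{a.e. }t\in[0,T].
\end{array}
$$

The maps $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^\ell$ are of class $\mathrm C^1$. The set $\mathrm S\subset\mathbb R^\ell$ is nonempty, closed and convex, and $\mathrm U\subset\mathbb R^m$ is any nonempty set.

### 3.1. Regular solutions

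The state equation of (HP), which we call (HS), is understood as in [3].

**Definition 3.1 (Solution to (HS)).** A pair $(x,u)\in\mathrm{AC}\times\mathrm L^\infty$ *solves* (HS) if there are a partition $\mathbb T=\{\tau_k\}_{k=0,\dots,N}$ and regions $E_k=X_{j(k)}$, consecutive ones being distinct, such that, with $f_k:=h_{j(k)}$:

(i) $x(0)\in E_1$, $x(T)\in E_N$, and $x(t)\in E_k$ for all $t\in(\tau_{k-1},\tau_k)$ and $k=1,\dots,N$;

(ii) $\dot x=f_k(x,u)$ almost everywhere on $(\tau_{k-1},\tau_k)$, for $k=1,\dots,N$.

The times $\tau_1,\dots,\tau_{N-1}$ are the *crossing times*.

**Definition 3.2 (Regular solution to (HS)).** Such a solution is *regular* if, for each $k=1,\dots,N-1$, there are a $\mathrm C^1$ function $F_k:\mathbb R^n\to\mathbb R$ and numbers $\nu_k,\alpha_k,\beta_k>0$ with the following properties.

(i) Within the closed ball of center $x(\tau_k)$ and radius $\nu_k$, the sets $E_k$, $\partial E_k\cap\partial E_{k+1}$ and $E_{k+1}$ coincide with $\{F_k<0\}$, $\{F_k=0\}$ and $\{F_k>0\}$, respectively.

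(ii) The *transverse conditions* hold:

$$
\text{(TC)}\qquad
\begin{cases}
\langle\nabla F_k(x(\tau_k)),f_k(x(\tau_k),u(t))\rangle\ge\beta_k&\text{a.e. }t\in[\tau_k-\alpha_k,\tau_k),\\
\langle\nabla F_k(x(\tau_k)),f_{k+1}(x(\tau_k),u(t))\rangle\ge\beta_k&\text{a.e. }t\in(\tau_k,\tau_k+\alpha_k].
\end{cases}
$$

**Remark 3.1.** (i) For a regular solution, $F_k(x(\tau_k))=0$ and $\nabla F_k(x(\tau_k))\neq0$. The control need not have one-sided limits at $\tau_k$.

(ii) The first item of [3, Definition 3.1] states the inclusion $x(t)\in E_k$ for almost every $t$. The display that completes that definition states it for every $t$, as we do. The pointwise form is the one used in the proofs of [3], where bouncing on a boundary is expressly excluded.

### 3.2. Reduction to a finite-dimensional problem

Fix a regular solution $(x^*,u^*)$ to (HS), with the notation $\mathbb T,E_k,f_k,F_k$ above. Set $\Omega:=[0,T]\setminus\mathbb T$ and

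$$f(t,x,\omega):=f_k(x,\omega)\qquad\text{for }t\in(\tau_{k-1},\tau_k),\ x\in\mathbb R^n,\ \omega\in\mathbb R^m.$$

Thus $f$ selects the dynamics according to the time, whatever the position.

Take pairs $(t_1,\omega_1),\dots,(t_r,\omega_r)\in\Omega\times\mathrm U$ with distinct times. We shall insert at $t_i$ an arc of duration $a_i$ with control $\omega_i$, and multiply all other durations by

$$\lambda(a):=1-\frac{a_1+\dots+a_r}{T}.$$

It is convenient to keep the nominal time as the variable, so that the inserted arcs appear as jumps. For $z=(x_0,a)\in\mathbb R^n\times\mathbb R^r$, define $y_z:[0,T]\to\mathbb R^n$ by

$$y_z(0)=x_0,\qquad\dot y_z(t)=\lambda(a)\,f(t,y_z(t),u^*(t)). \tag{3.1}$$

This function is left-continuous, and absolutely continuous between the times $t_i$. At $t_i$ it jumps to $y_z^+(t_i):=\gamma_{i,z}(1)$, where

$$\gamma_{i,z}(0)=y_z(t_i),\qquad\dot\gamma_{i,z}(s)=a_i\,f(t_i,\gamma_{i,z}(s),\omega_i),\quad s\in[0,1]. \tag{3.2}$$

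At $z^*:=(x^*(0),0)$ we have $y_{z^*}=x^*$ and $\gamma_{i,z^*}\equiv x^*(t_i)$. The times $t_i$ and $\tau_k$ cut $[0,T]$ into finitely many intervals. Apply Lemma 2.1 in chronological order, with $\bar\lambda=1$ on these intervals and $\bar\lambda=0$ for the arcs (3.2). By the chain rule, we obtain two properties.

**(P1)** The functions $y_z$ and $\gamma_{i,z}$ exist for all $z$ near $z^*$, whatever the signs of the $a_i$. They converge uniformly to $x^*$ and $x^*(t_i)$ as $z\to z^*$.

**(P2)** Each map $z\mapsto y_z(t)$ is of class $\mathrm C^1$ near $z^*$. Its derivative $w(t)$ at $z^*$ in the direction $(w_0,b)$ is continuous except at the $t_i$, and satisfies $w(0)=w_0$ and

$$\dot w=\partial_xf(t,x^*,u^*)\,w-\frac{b_1+\dots+b_r}{T}\,f(t,x^*,u^*),\qquad w^+(t_i)-w^-(t_i)=b_i\,f(t_i,x^*(t_i),\omega_i). \tag{3.3}$$

Near $z^*$ we therefore have a smooth finite-dimensional problem:

$$
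\text{(FP)}\qquad
\begin{array}{ll}
\text{minimize}&\phi(y_z(0),y_z(T)),\\
\text{subject to}&z\in\mathbb R^n\times\mathbb R_+^r,\\
&g(y_z(0),y_z(T))\in\mathrm S,\\
&F_k(y_z(\tau_k))=0,\quad k=1,\dots,N-1.
\end{array}
$$

**Proposition 3.1.** *Let $(x^*,u^*)$ be a global solution to (HP) and a regular solution to (HS). For any pairs $(t_1,\omega_1),\dots,(t_r,\omega_r)\in\Omega\times\mathrm U$ with distinct times, $z^*$ is a local solution to (FP).*

*Proof.* See Appendix A. ∎

### 3.3. HMP and comments

The Hamiltonian of (HP) is $H(x,\omega,p):=\langle p,h(x,\omega)\rangle$. The map $g$ is *submersive* at a point if its differential there is surjective.

**Theorem 3.1 (HMP, [3, Theorem 3.1]).** *Let $(x^*,u^*)$ be a global solution to (HP) and a regular solution to (HS), with partition $\mathbb T=\{\tau_k\}_{k=0,\dots,N}$. Assume that $g$ is submersive at $(x^*(0),x^*(T))$. Then there is a nontrivial pair $(p,p^0)\in\mathrm{PAC}_{\mathbb T}([0,T],\mathbb R^n)\times\mathbb R_+$ with the following properties.*

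*(i) Hamiltonian system: $\dot x^*=\nabla_pH(x^*,u^*,p)$ and $-\dot p=\nabla_xH(x^*,u^*,p)$ almost everywhere on $[0,T]$.*

*(ii) Endpoint transversality: for some $\xi\in\mathrm N_{\mathrm S}[g(x^*(0),x^*(T))]$,*

$$\begin{pmatrix}p(0)\\-p(T)\end{pmatrix}=p^0\nabla\phi(x^*(0),x^*(T))+\nabla g(x^*(0),x^*(T))\,\xi.$$

*(iii) Discontinuity: for each $k=1,\dots,N-1$, there is $\sigma_k\in\mathbb R$ with $p^+(\tau_k)-p^-(\tau_k)=\sigma_k\nabla F_k(x^*(\tau_k))$.*

*(iv) Maximization: $u^*(t)\in\arg\max_{\omega\in\mathrm U}H(x^*(t),\omega,p(t))$ for almost every $t\in[0,T]$.*

*(v) Constancy: there is $c\in\mathbb R$ with $H(x^*(t),u^*(t),p(t))=c$ for almost every $t\in[0,T]$.*

*Proof.* See Appendix B, where Lemma 2.2 is applied to (FP). ∎

**Remark 3.2.** (i) The proof gives $H(x^*(t),\omega,p(t))\le c$ for every $t\in\Omega$ and $\omega\in\mathrm U$, with no exceptional null set.

(ii) The hybrid structure is handled entirely in Appendix A. For $N=1$, Step 1 of that appendix is immediate, and what remains is a proof of the classical PMP. The crossings thus cost one monotonicity argument and one multiplier each.

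(iii) Submersiveness is used only in Section B.4, to pass from a nonzero triple $(p^0,\xi,\sigma)$ to a nonzero pair $(p,p^0)$.

### 3.4. An example

We illustrate the construction on the system used in [3, Appendix C] to rule out needle-like perturbations. Take $n=m=1$, $T=2$ and $\mathrm U=[-1,1]$. Let $h(x,\omega)=\omega$ for $x<1$ and $h(x,\omega)=-\omega$ for $x>1$. The trajectory $x^*(t)=t$ is produced by $u^*=1$ on $(0,1)$ and $u^*=-1$ on $(1,2)$. If $u^*$ is overwritten by $-1$ on a short interval near $t=1/2$, the control changes sign before the state reaches $1$, and the crossing never happens.

Now insert $\omega_1=-1$ at $t_1=1/2$ and $\omega_2=1$ at $t_2=3/4$, with $x_0=0$. Then

$$y_z(1)=\lambda(a)-a_1+a_2=1-\tfrac32a_1+\tfrac12a_2,$$

so the interface constraint of (FP) reads $a_2=3a_1$. Under this constraint and for small $a_1\ge0$, the state reaches $1$ at the true time $\lambda(a)+a_1+a_2=1+2a_1$. The delayed control changes sign at that same instant, and the crossing takes place.

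## Appendix A. Proof of Proposition 3.1

The point $z^*$ is feasible for (FP), with cost $\phi(x^*(0),x^*(T))$. It suffices to associate with each feasible $z$ near $z^*$ an admissible pair for (HP) whose endpoints are $y_z(0)$ and $y_z(T)$.

**Step 1: the regions are preserved.** Let $1\le k\le N-1$. The control $u^*$ is essentially bounded, and $\nabla F_k$, $f_k$, $f_{k+1}$ are uniformly continuous on compact sets. By (TC), there are an open ball $B_k$, centered at $x^*(\tau_k)$ and of radius at most $\nu_k$, and an open interval $I_k\ni\tau_k$ such that, for almost every $t\in I_k$,

$$\langle\nabla F_k(x),f(t,x,u^*(t))\rangle>0\qquad\text{for all }x\in B_k. \tag{A.1}$$

Shrink $I_k$ so that $\overline{I_k}$ lies in $(\tau_{k-1},\tau_{k+1})$, contains no $t_i$, and is mapped by $x^*$ into $B_k$.

For $k=1,\dots,N$, the set $K_k:=[\tau_{k-1},\tau_k]\setminus(I_1\cup\dots\cup I_{N-1})$ is compact, and $x^*$ maps it into the open set $E_k$. By (P1), every $z$ close enough to $z^*$ therefore satisfies $\lambda(a)>0$ and

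$$y_z(I_k)\subset B_k,\qquad y_z(K_k)\subset E_k,\qquad\gamma_{i,z}([0,1])\subset E_k\ \text{ whenever }t_i\in(\tau_{k-1},\tau_k).$$

Suppose that such a $z$ is feasible for (FP). On $I_k$, the function $F_k\circ y_z$ is absolutely continuous. It is strictly increasing by (3.1) and (A.1), and it vanishes at $\tau_k$. By Definition 3.2(i), $y_z(t)\in E_k$ for $t\in I_k$ with $t<\tau_k$, and $y_z(t)\in E_{k+1}$ for $t\in I_k$ with $t>\tau_k$. Altogether,

$$y_z(0)\in E_1,\qquad y_z(T)\in E_N,\qquad y_z((\tau_{k-1},\tau_k))\subset E_k\quad\text{for }k=1,\dots,N.$$

**Step 2: return to the true time.** Set

$$\theta(t):=\lambda(a)\,t+\sum_{i\,:\,t_i<t}a_i.$$

Since $\lambda(a)>0$ and $a\in\mathbb R_+^r$, the map $\theta$ is strictly increasing and piecewise affine. It satisfies $\theta(0)=0$ and $\theta(T)=T$, and its range omits from $[0,T]$ exactly the intervals $(\theta(t_i),\theta(t_i)+a_i]$. Define $(x,u)$ on $[0,T]$ by

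$$
\begin{aligned}
(x,u)(\theta(t))&:=(y_z(t),u^*(t))&&\text{for }t\in[0,T],\\
(x,u)(\theta(t_i)+a_is)&:=(\gamma_{i,z}(s),\omega_i)&&\text{for }s\in(0,1],\text{ when }a_i>0.
\end{aligned}
$$

The arcs $\gamma_{i,z}$ fill the jumps of $y_z$, so $x$ is absolutely continuous. The control $u$ is measurable and essentially bounded, with values in $\mathrm U$ almost everywhere.

The changes of time cancel the factors $\lambda(a)$ in (3.1) and $a_i$ in (3.2). Hence $\dot x=f_k(x,u)$ almost everywhere on $(\theta(\tau_{k-1}),\theta(\tau_k))$. By Step 1, $x$ stays in $E_k$ on this interval, with $x(0)\in E_1$ and $x(T)\in E_N$. So $(x,u)$ solves (HS) with partition $\{\theta(\tau_k)\}_{k=0,\dots,N}$.

Finally $(x(0),x(T))=(y_z(0),y_z(T))$, so $(x,u)$ is admissible for (HP). The optimality of $(x^*,u^*)$ gives $\phi(y_z(0),y_z(T))\ge\phi(x^*(0),x^*(T))$. ∎

## Appendix B. Proof of Theorem 3.1

### B.1. Definition of the costate

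Let $\mu=(p^0,\xi,\sigma)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^{N-1}$. Define $q_0,q_T\in\mathbb R^n$ by

$$\begin{pmatrix}q_0\\q_T\end{pmatrix}:=p^0\nabla\phi(x^*(0),x^*(T))+\nabla g(x^*(0),x^*(T))\,\xi.$$

Let $p\in\mathrm{PAC}_{\mathbb T}([0,T],\mathbb R^n)$ be obtained by solving, backward in time,

$$p(T)=-q_T,\qquad\dot p=-\partial_xf(t,x^*,u^*)^\top p,\qquad p^+(\tau_k)-p^-(\tau_k)=\sigma_k\nabla F_k(x^*(\tau_k)). \tag{B.1}$$

Set

$$H^*(t):=H(x^*(t),u^*(t),p(t)),\qquad c:=\frac1T\int_0^TH^*(t)\,dt.$$

The objects $q_0$, $q_T$, $p$ and $c$ depend linearly on $\mu$, and they do not depend on the pairs $(t_i,\omega_i)$. For $t\in\Omega$, we have $h(x,\cdot)=f(t,x,\cdot)$ for all $x$ near $x^*(t)$. Hence Items (i) and (iii) of the theorem hold for every $\mu$.

### B.2. Application of Lemma 2.2

Choose a sequence $(t_i,\omega_i)_{i\ge1}$ that is dense in $\Omega\times\mathrm U$ and has distinct times. To construct one, enumerate a countable base of nonempty open subsets of $\Omega\times\mathrm U$, and pick in each a point whose time has not yet been used.

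For $r\ge1$, let $M_r$ be the set of all $\mu$ of norm one with $p^0\ge0$ and $\xi\in\mathrm N_{\mathrm S}[g(x^*(0),x^*(T))]$ such that

$$p(0)=q_0\qquad\text{and}\qquad H(x^*(t_i),\omega_i,p(t_i))\le c\quad\text{for }i=1,\dots,r. \tag{B.2}$$

We claim that $M_r$ is nonempty. By Proposition 3.1, Lemma 2.2 applies to the problem (FP) built on the first $r$ pairs, with $D=\mathbb R^n\times\mathbb R^r_+$ and $C=\mathrm S\times\{0\}^{N-1}$. It provides $\mu$ of norm one, with $p^0\ge0$ and $\xi\in\mathrm N_{\mathrm S}[g(x^*(0),x^*(T))]$, such that

$$0\le\langle q_0,w_0\rangle+\langle q_T,w(T)\rangle+\sum_{k=1}^{N-1}\sigma_k\langle\nabla F_k(x^*(\tau_k)),w(\tau_k)\rangle \tag{B.3}$$

for all $(w_0,b)\in\mathbb R^n\times\mathbb R^r_+$, where $w$ is given by (P2).

We now follow the function $\langle p,w\rangle$ from $0$ to $T$, using (3.3) and (B.1).

- Its derivative is $-\frac1T(b_1+\dots+b_r)H^*(t)$ almost everywhere, with integral $-c\,(b_1+\dots+b_r)$.
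- At $t_i$, where $p$ is continuous, it jumps by $b_iH(x^*(t_i),\omega_i,p(t_i))$.
- At a crossing time $\tau_k$, where $w$ is continuous, it jumps by $\sigma_k\langle\nabla F_k(x^*(\tau_k)),w(\tau_k)\rangle$.

These contributions add up to $-\langle q_T,w(T)\rangle-\langle p(0),w_0\rangle$. Substituting in (B.3), the terms in $\sigma_k$ cancel and we find

$$0\le\langle q_0-p(0),w_0\rangle+\sum_{i=1}^rb_i\big(c-H(x^*(t_i),\omega_i,p(t_i))\big).$$

Since $w_0\in\mathbb R^n$ and $b\in\mathbb R_+^r$ are arbitrary, (B.2) follows. Thus $\mu\in M_r$.

### B.3. Transversality, maximization and constancy conditions

The sets $M_r$ are nonempty, compact and decreasing, so some $\mu$ belongs to all of them. Fix such a $\mu$. Item (ii) holds because $p(0)=q_0$ and $-p(T)=q_T$.

The map $(t,\omega)\mapsto H(x^*(t),\omega,p(t))$ is continuous on $\Omega\times\mathrm U$. By (B.2) and density,

$$H(x^*(t),\omega,p(t))\le c\qquad\text{for all }(t,\omega)\in\Omega\times\mathrm U, \tag{B.4}$$

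which is (1.1). Taking $\omega=u^*(t)$ gives $H^*\le c$ almost everywhere. As $c$ is the mean value of $H^*$, we get $H^*=c$ almost everywhere. This is Item (v), and together with (B.4) it gives Item (iv).

### B.4. Nontriviality

Suppose that $p^0=0$ and $p\equiv0$. Item (ii) gives $\nabla g(x^*(0),x^*(T))\,\xi=0$, so $\xi=0$ by submersiveness. Item (iii) gives $\sigma=0$, because $\nabla F_k(x^*(\tau_k))\ne0$ for each $k$. This contradicts $\|\mu\|=1$. ∎
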